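# ON THE GLOBAL EFFICIENCY OF DAMPED NEWTON METHODS FOR MONIC AND FOR RANDOMLY PERTURBED COMPLEX POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyse the damped Newton method with the restrictive monotonicity test of Bock, Kostina and Schlöder for $n$ complex polynomial equations of degree at most $d$. The tolerance of the test is a sufficiently small inverse polynomial. No regularity of the Jacobian is assumed and no back projection is used. For every normalized monic system with equal degrees, one run from a random point reaches residual $\varepsilon$ with probability at least $1-\delta$, in a number of steps polynomial in $n$, $d$, $1/\varepsilon$ and $1/\delta$. For every normalized homogeneous system, after a random perturbation of size $\varepsilon$ in the coefficients of the pure powers, $n$ runs on nested subsystems approximate a zero with the same probability and a bound of the same kind. This zero is nearly uniformly distributed.

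## 1. INTRODUCTION

Global convergence theorems for the damped Newton method usually assume that the Jacobian is nonsingular on a level set or along the Newton path. The resulting number of steps depends on a condition number that is not known in advance. For polynomial systems this is a serious limitation. There are typically exponentially many zeros, and the Jacobian is singular on a whole hypersurface.

Bock, Kostina and Schlöder [4] introduced the restrictive monotonicity test (RMT) and showed that it acts as an error control for Euler's method on the Newton path. We use this observation to bound the number of damped Newton steps by a polynomial in the dimension, without any assumption on the Jacobian. The bound holds for monic complex systems from a random starting point, and for randomly perturbed homogeneous systems if the equations are added one at a time. It requires a small tolerance in the test.

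The proof has two parts. The RMT keeps the iterates near any well-conditioned Newton path, with only polynomial growth of errors. Moreover, most Newton paths of these systems are well conditioned: the number of singular points is exponential, but it is shared among exponentially many paths.

## 2. THE DAMPED NEWTON METHOD WITH THE RMT

Let $F=(f_1,\dots,f_n):\mathbb C^n\to\mathbb C^n$ be a polynomial map with Jacobian $J$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm, and use the same symbols for the induced norms. We put $\langle x\rangle=\max(1,|x|)$. The sum of the moduli of the coefficients of a polynomial $f$ is denoted by $\|f\|_1$.

The damped Newton method is
$$x^{k+1}=x^k+t_k\Delta x^k,\qquad \Delta x^k=-J(x^k)^{-1}F(x^k),\qquad 0<t_k\le1 .\tag{1}$$
A stepsize $t$ passes the RMT with tolerance $\eta$ if
$$t\,\omega_1(t)\,\|\Delta x^k\|\le\eta,\qquad
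\omega_1(t)=\sup_{0<s\le t}\frac{\|J(x^k)^{-1}(J(x^k+s\Delta x^k)-J(x^k))\|}{s\|\Delta x^k\|}.\tag{2}$$
If $\Delta x^k=0$, every stepsize passes. After identifying $\mathbb C^n$ with $\mathbb R^{2n}$, this is the test of [4, Section 4].

Fix $\eta$ and a lower bound $t_*\in(0,1]$. A *run* is a sequence (1) in which every $t_k\in[t_*,1]$ passes (2). It is *unobstructed* if, at each iterate, $J$ is nonsingular and $t_*$ passes (2). We shall prove that the runs we consider are unobstructed. Our results therefore cover both the largest stepsize allowed by (2), as proposed in [4], and the constant stepsize $t_*$.

### 2.1. EARLIER RESULTS

The RMT is built on Deuflhard's natural level functions [8], for which ordinary line searches can cycle [2]. In [4] it is shown to exclude two-cycles for $\eta=1/2$. The global convergence argument given there uses back projections and a regular Newton path. Potschka [13] proves convergence of backward step control along a regular path, for a problem-dependent tolerance obtained from Gronwall's inequality.

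For one complex polynomial, polynomial bounds for damped Newton methods go back to Smale [16] and Shub and Smale [15]. For systems, Hirsch and Smale [11] obtained global convergence results, and Renegar [14] obtained bounds that grow exponentially with $n$. Armentano and Shub [1] bound the average cost of following a Newton path of a Gaussian system by a polynomial in the input size and the Bézout number. The latter is exponential in $n$.

Polynomial bounds in several variables are known for continuation methods, which keep a homotopy parameter and correct towards the path after every step. These include average bounds for Gaussian systems [3, 12], a smoothed bound proportional to the dense input size [5], and bounds for black-box systems under random unitary transformations [6]. We know of no comparable bound for the iteration (1) itself.

Three ideas used below come from this literature. Random starting points far from the zeros, together with sectors free of critical values, are used for $n=1$ in [15]. Averaging a Bézout bound over exponentially many paths is used for linear programming in [7]. Adding one equation at a time is familiar from regeneration [10].

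## 3. TWO GLOBAL CONVERGENCE THEOREMS

Let $d\ge2$ and $\varepsilon,\delta\in(0,1]$. We use the parameters
$$Q=\frac{Cnd}{\varepsilon\delta},\qquad 0<\eta\le Q^{-c},\qquad t_*=\eta Q^{-c},\qquad N=\lceil Q^c/t_*\rceil .\tag{3}$$
Here $c=70$, and $C$ is a sufficiently large absolute constant. For $\eta=Q^{-c}$, the number $N$ is polynomial in $n,d,1/\varepsilon,1/\delta$. We make no attempt to reduce the exponent.

**Theorem 1 (monic systems)** *Let $f_i=x_i^d+q_i(x)$ with $\deg q_i<d$ and $\|q_i\|_1\le1$. Choose $R\in[Q^c,e^Q]$ and start at*
$$x^0_j=R\,u_j^{1/(2d)}e^{\mathrm i\varphi_j},\qquad j=1,\dots,n,$$
*where $u_j\in[1/4,1]$ and $\varphi_j\in[0,2\pi)$ are independent and uniformly distributed.*

*(a) For every such $F$, with probability at least $1-\delta$, every run reaches an iterate with $|F(x^k)|\le\varepsilon$ within $N$ steps and is unobstructed until then.*

*(b) Suppose in addition that the constant terms of the $q_i$ are random, independent of each other and of $x^0$, with densities at most $1/(\pi\varepsilon^2)$. On an event $\mathcal E$ of probability at least $1-\delta$, every run is unobstructed and converges to a regular zero $\zeta$, with $|x^N-\zeta|\le e^{-Q^4}\langle\zeta\rangle$. Given $F$, the probability that $\mathcal E$ occurs and $\zeta$ is a prescribed zero is at most $d^{-n}$.*

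For general systems, let $f_1,\dots,f_n$ be forms in $z_0,\dots,z_n$ of degrees $1\le d_1\le\dots\le d_n\le d$. Define the nested systems
$$F_m(x)=(f_1,\dots,f_m)(x,1,0,\dots,0),\qquad x\in\mathbb C^m,\quad m=1,\dots,n .$$

**Nested strategy.** Put $w=1\in\mathbb C^1$. For $m=1,\dots,n$:

1. Compute $a=f_m(w,0,\dots,0)$ and draw an independent uniform angle $\varphi_m$.
2. Put $x^0=e^{\mathrm i\varphi_m}(Y/|a|)^{1/d_m}\,w$, where $Y=e^{Q^4}$.
3. Perform $N$ steps of a run for $F_m$, and replace $w$ by $(x^N,1)$.

**Theorem 2 (general systems)** *Suppose that the coefficients of the pure powers $z_j^{d_i}$ in the $f_i$ are independent random variables with densities at most $1/(\pi\varepsilon^2)$. Let all other coefficients be arbitrary and fixed, and let $\|f_i\|_1\le2$.*

*On an event $\mathcal E$ of probability at least $1-\delta$, all $n$ runs of the nested strategy are unobstructed. The last run, if continued, converges to a regular zero $\zeta$ of $F_n$, with $|x^N-\zeta|\le e^{-Q^4}\langle\zeta\rangle$. Given the coefficients, the probability that $\mathcal E$ occurs and $\zeta$ is a prescribed zero is at most $1/(d_1\cdots d_n)$.*

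Some comments are in order.

1. Theorem 2 applies to arbitrary forms $p_i$ with $\|p_i\|_1\le1$, including systems with singular or nonisolated zeros. Add to each pure power coefficient an independent number drawn uniformly from the disc of radius $\varepsilon/(n+1)$, and use this radius in place of $\varepsilon$ in (3). With probability at least $1-\delta$, the final vector then satisfies $|p_i(w)|\le2\varepsilon|w|^{d_i}$ for all $i$.
2. There are at most $d_1\cdots d_n$ regular zeros. The last assertion of each theorem therefore says that the zero found is nearly uniformly distributed.
3. Near a regular zero, $\omega_1(1)$ is bounded and $\Delta x^k\to0$. In Theorems 1(b) and 2, the largest allowed stepsize thus eventually equals one, and convergence becomes quadratic.
4. The iteration and the test are invariant under $F\mapsto AF$ with $A$ nonsingular, and under scalar rescaling of $x$. Any monic system with equal degrees can be normalized in this way. The residual in Theorem 1(a) then refers to the normalized system.

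**Example (periodic boundary value problem)** The multiple shooting equations for an orbit of period $n$ of the Hénon map are
$$x_i^2+x_{i+1}+bx_{i-1}-a=0,\qquad i\in\mathbb Z/n\mathbb Z .$$
They have $2^n$ complex solutions, counted with multiplicity. After rescaling $x$ by $1+|a|+|b|$, Theorem 1(a) gives a number of steps polynomial in the period, for all $a$ and $b$.

## 4. FOLLOWING A WELL-CONDITIONED NEWTON PATH

In this section and the next, $\deg f_i\le d_i$ with $d_i\ge1$, and $d=\max_i d_i$. We assume $\|f_i\|_1\le2$. Define
$$S(x)=\operatorname{diag}\big(\langle x\rangle^{d_i}\big),\qquad \mu(x)=\frac{|J(x)^{-1}S(x)|}{\langle x\rangle},$$
with $\mu=\infty$ at singular points. For $K\ge1$ put
$$\rho=\frac1{8d^2K},\qquad \Gamma=\frac{4K}{\rho}=32d^2K^2,\qquad U(x)=\{x+\langle x\rangle u:\ |u|\le\rho\}.$$
We call $u$ the local coordinate on $U(x)$.

**Lemma 1 (local inversion)** *Let $\mu(x)\le K$ and $\Phi(u)=S(x)^{-1}F(x+\langle x\rangle u)$. For $|u|,|u'|\le\rho$ the following holds.*

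*(a) We have $|\Phi(u)|\le4$, $|\Phi'(u)|\le4d$ and $|\Phi''(u)|\le4d^2$. Also $\langle x'\rangle^d/\langle x\rangle^d\in[1/2,2]$ for $x'\in U(x)$.*

*(b) We have $|\Phi'(u)^{-1}|\le2K$ and $|u-u'|\le2K|\Phi(u)-\Phi(u')|$. In particular, $\mu\le4K$ on $U(x)$.*

*(c) Every $b$ with $|b-\Phi(0)|\le2/\Gamma$ equals $\Phi(u)$ for exactly one such $u$.*

**Proof.** The bound on the ratio follows from $\rho\le1/(8d)$. The $j$-th derivative of $f_i$ at $x'$ has norm at most $2d^j\langle x'\rangle^{d_i-j}$ and vanishes for $j>d_i$. This gives (a).

Since $|\Phi'(0)^{-1}|=\mu(x)$, we obtain
$$|\Phi'(0)^{-1}\Phi'(u)-I|\le4d^2K\rho=\tfrac12 .$$
The Neumann series and integration along segments give (b). For (c), the map $u\mapsto u-\Phi'(0)^{-1}(\Phi(u)-b)$ contracts by $1/2$ and moves the origin by at most $2K/\Gamma=\rho/2$. □

We consider only residual vectors $y$ with
$$y\ne0,\qquad y_i=0\ \text{ whenever } d_i<d.\tag{4}$$
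For $T\ge1$, a *$(K,T)$-path for $y$* is a continuous map $\xi:[0,T]\to\mathbb C^n$ such that
$$F(\xi(\tau))=e^{-\tau}y,\qquad \mu(\xi(\tau))\le K .$$
Along such a path we write $S_\tau=S(\xi(\tau))$ and
$$r(\tau)=|S_\tau^{-1}F(\xi(\tau))|=e^{-\tau}|y|\,\langle\xi(\tau)\rangle^{-d}\le2 .$$
The next estimate takes the place of Gronwall's inequality.

**Lemma 2 (transport of errors)** *For $0\le\tau\le\tau'\le T$ we have $e^{\tau-\tau'}|S_{\tau'}^{-1}S_\tau|\le\Gamma$.*

**Proof.** Put $q=\langle\xi(\tau)\rangle/\langle\xi(\tau')\rangle$. The claim is clear for $q\le1$. For $q>1$ the left side equals
$$e^{\tau-\tau'}q^d=r(\tau')/r(\tau).$$
This is at most $\Gamma$ if $r(\tau)\ge2/\Gamma$. If $r(\tau)<2/\Gamma=\rho/(2K)$, Lemma 1(b) prevents the later part of the path from reaching the boundary of $U(\xi(\tau))$. Hence $q^d\le2$. □

**Lemma 3 (the RMT follows the path)** *Let $\xi$ be a $(K,T)$-path for $y$, and put $\alpha=1/(2\Gamma)$. Assume*
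$$|x^0-\xi(0)|\le\frac{\langle\xi(0)\rangle}{16d\Gamma^2},\qquad
\eta\le\frac1{2^{10}\sqrt n\,dK\Gamma^3T},\qquad
t_*\le\frac{\eta}{2\sqrt n\,\Gamma}.\tag{5}$$

*(i) Every run from $x^0$ has an index $k_*\le\lceil T/t_*\rceil$ with $|S_T^{-1}F(x^{k_*})|\le r(T)+\alpha$, and is unobstructed before this index.*

*(ii) If $r(T)\le\alpha$, then $U(\xi(T))$ contains exactly one zero $\zeta$, and $\mu(\zeta)\le4K$. Every run is unobstructed, and*
$$|x^k-\zeta|\le\langle\zeta\rangle\,e^{-(kt_*-T-1)/2}\qquad(k\ge k_*).$$
*Two such paths with the same $y$ and the same $\zeta$ coincide.*

**Proof.** Put $\lambda_k=\prod_{j<k}(1-t_j)$, and let $k_*$ be the first index with $\lambda_{k_*}\le e^{-T}$. Then $k_*\le\lceil T/t_*\rceil$ and $\sum_{j<k_*}t_j\le T+1$.

For $k<k_*$ put $\tau_k=-\log\lambda_k$. To the point $x=x^k+s\Delta x^k$ with $0\le s\le t_k$ we attach
$$\lambda=(1-s)\lambda_k,\qquad \tau=\min(T,-\log\lambda),\qquad b_k(s)=F(x)-(1-s)F(x^k).$$
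The quantities $x$, $\lambda$ and $\tau$ vary continuously along the polygon of iterates.

*The error of one step.* Suppose that $x^k\in U(\xi(\tau_k))$. Lemma 1 gives $|\Delta x^k|\le8K\langle\xi(\tau_k)\rangle$. Integrating (2) yields
$$\|J(x^k)^{-1}b_k(s)\|\le\tfrac12\eta s\|\Delta x^k\|,\tag{6}$$
and therefore
$$|S_{\tau_k}^{-1}b_k(s)|\le16\sqrt n\,dK\eta s .$$
If $d=1$, then $b_k=0$. If $d\ge2$ and also $x\in U(\xi(\tau))$, we claim that
$$|S_\tau^{-1}S_{\tau_k}|\le8\Gamma .\tag{7}$$
By (2), $J(x)=J(x^k)(I+E)$ with $|E|\le\sqrt n\,\eta\le1/2$. The $\ell_1$-norm of a row of $J(x^k)$ is thus at most twice that of the same row of $J(x)$. For a row with $d_i=d$, Lemma 1 gives
$$\frac{\langle\xi(\tau_k)\rangle^{d-1}}{2K}\le8d\,\langle\xi(\tau)\rangle^{d-1}.$$
Since $d\le2(d-1)$ and $(16dK)^2=8\Gamma$, this proves (7). In all cases,
$$|S_\tau^{-1}b_k(s)|\le\beta s,\qquad \beta=128\sqrt n\,dK\Gamma\eta .\tag{8}$$

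*The accumulated error.* Induction over the steps gives
$$F(x)-\lambda y=\lambda\,(F(x^0)-y)+\sum_{j<k}\frac{\lambda}{\lambda_{j+1}}\,b_j(t_j)+b_k(s).$$
As long as the polygon has stayed in the sets $U(\xi(\tau))$, Lemma 2, (5) and (8) imply
$$|S_\tau^{-1}(F(x)-\lambda y)|\le\Gamma\,\frac{4d}{16d\Gamma^2}+\Gamma\beta(T+1)\le\alpha .\tag{9}$$
While $\lambda\ge e^{-T}$, we have $\lambda y=F(\xi(\tau))$. By Lemma 1(b), the local coordinate of $x$ then satisfies $|u|\le2K\alpha=\rho/4$. By continuity, the polygon cannot reach the boundary of $U(\xi(\tau))$ during this time.

On the remainder of the last step, $\tau=T$ is constant. Hence (7)–(9) remain valid there, and (9) gives the bound in (i).

*The local phase.* Let $r(T)\le\alpha$, and use the local coordinate on $U(\xi(T))$. By Lemma 1 there is exactly one zero, with coordinate $|u_\zeta|\le\rho/4$. On the remainder of the last step, (9) gives $|\Phi(u)-\Phi(0)|\le2\alpha$, so this part of the polygon stays in $U(\xi(T))$ too. The coordinate of $x^{k_*}$ then satisfies $|u-u_\zeta|\le4K\alpha=\rho/2$.

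From any point of this ball, a full Newton step leaves an error of at most
$$4d^2K|u-u_\zeta|^2\le\tfrac14|u-u_\zeta|.$$
A step with stepsize $t$ thus multiplies the error by at most $1-t/2$. This proves the estimate in (ii).

By Lemma 1, the path extends through regular points to $[0,\infty)$ and tends to $\zeta$. Two paths with the same $y$ and $\zeta$ agree for large $\tau$. The set on which they agree is open and closed, so they coincide.

*The stepsize $t_*$ passes.* At all the iterates in question, the local coordinate satisfies $|u|\le3\rho/4$. A step with $s\le t_*$ changes it by at most $8Ks\le\rho/4$. Hence
$$\|J(x^k)^{-1}(J(x^k+s\Delta x^k)-J(x^k))\|\le\sqrt n\cdot2K\cdot4d^2\cdot8Ks=2\sqrt n\,\Gamma s .$$
By (5), $t_*$ passes (2). □

**Remark** The test was used only to obtain (6) and (7). For $t_k\le1/2$, (7) also follows from Lemma 2. Both theorems therefore remain true if a step $t_k\in[t_*,1/2]$ is accepted whenever (6) holds for all $s\le t_k$. This is the condition $s\,\omega_3(s)\|\Delta x^k\|\le\eta$ for the practical curvature estimate of [4, Section 5], imposed along the whole step.

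## 5. MOST NEWTON PATHS ARE WELL CONDITIONED

Put $D=d_1\cdots d_n$. We use Bézout's inequality in two standard forms [9, Section 12.3]:

- The isolated zeros of $n$ polynomials in $\mathbb C^n$, counted with multiplicity, number at most the product of the degrees.
- The degrees of the one-dimensional components of the zero set of $n-1$ polynomials sum to at most the product of the degrees.

In Lemmas 4 and 5 we assume that the parts of degree $d_i$ of the $f_i$ have no common zero except the origin. Then $F$ is proper and has finite fibres. We also assume that $y$ satisfies (4) and
$$\operatorname{rank}\,[J(x),y]=n\qquad\text{whenever } F(x)=sy,\ s\ne0 .\tag{10}$$
On the pairs $(\theta,x)$ with $F(x)=e^{\mathrm i\theta}y$ we use the measure
$$P_y(\mathcal A)=\frac1{2\pi D}\int_0^{2\pi}\#\{x:(\theta,x)\in\mathcal A\}\,d\theta .$$

**Lemma 4 (a strip without singularities)** *Let $0<\ell\le1$. For all pairs $(\theta,x)$ outside a set of $P_y$-measure at most $n\ell$, there is a holomorphic map $\xi$ on $\{\operatorname{Re}\tau>-\ell,\ |\operatorname{Im}\tau|<\ell\}$ with*
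$$\xi(0)=x,\qquad F(\xi(\tau))=e^{\mathrm i\theta-\tau}y,\qquad \det J(\xi(\tau))\ne0 .$$

**Proof.** Choose $j$ with $y_j\ne0$, and put $\tilde f_i=f_i-(y_i/y_j)f_j$ for $i\ne j$. By (4), $\deg\tilde f_i\le d_i$. By (10), these $n-1$ polynomials have independent differentials on
$$X=\{x:\ \tilde f_i(x)=0\ (i\ne j),\ f_j(x)\ne0\}.$$
Thus $X$ is a smooth curve, and $s=f_j/y_j$ is a proper holomorphic map $X\to\mathbb C\setminus\{0\}$ with finite fibres.

Complete the $\tilde f_i$ by a function $u$ to a system of local coordinates. On $X$, $\det J$ is a nonvanishing multiple of $ds/du$. It therefore vanishes to order $v(P)-1$ at a point $P$ of ramification index $v(P)$. Bézout's inequality for the $\tilde f_i$ and $\det J$ gives
$$\sum_{P\in X}(v(P)-1)\le\frac Dd\,n(d-1)\le nD .\tag{11}$$

Consider the part of $X$ above the sector $\{0<|s|<e^\ell,\ |\arg s-\theta|<\ell\}$. The sector is simply connected, so each component without ramification has one sheet and provides a map $\xi$.

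A ramified component has $p\ge2$ sheets. Its Euler characteristic is at most one, and by the Riemann–Hurwitz formula it equals $p-\sum(v(P)-1)$. Hence $p\le2\sum(v(P)-1)$, with the sum taken over that component.

Each ramification point lies above the sector for at most a fraction $\ell/\pi$ of the angles $\theta$. By (11), the exceptional pairs have measure at most $2n\ell/\pi\le n\ell$. □

At regular points define
$$W(x)=\sum_{i=1}^n\langle x\rangle^{2(d_i-1)}\|J(x)^{-1}e_i\|^2,$$
where $e_i$ is the $i$-th unit vector. Then $\mu^2\le nW$. Put
$$V(\tau)=\frac1{2\pi D}\int_0^{2\pi}\ \sum_{F(x)=e^{\mathrm i\theta-\tau}y}W(x)\,d\theta ,$$
where the sum runs over the regular solutions.

**Lemma 5 (from averages to whole paths)** *Let $0<\ell\le1$. The pairs $(\theta,x)$ for which no $(K,T)$-path for $e^{\mathrm i\theta}y$ starts at $x$ have $P_y$-measure at most*
$$n\ell+\frac{n}{\ell K^2}\int_{-1}^{T+1}V(\tau)\,d\tau .$$

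**Proof.** Take a pair that is not exceptional in Lemma 4. Write $\xi_1,\dots,\xi_n$ for the components of $\xi$, and put $\xi_0=1$. The $i$-th term of $W(\xi)$ is
$$\max_{0\le j\le n}\|\xi_j^{\,d_i-1}J(\xi)^{-1}e_i\|^2 ,$$
which is subharmonic. The mean value inequality on discs of radius $\ell$ gives
$$\max_{[0,T]}\mu(\xi)^2\le\frac n{\pi\ell^2}\int_{-\ell}^{T+\ell}\int_{-\ell}^{\ell}W(\xi(a+\mathrm ib))\,db\,da .$$
For fixed $\theta$, different starting points give different points $\xi(a+\mathrm ib)$. A change of $b$ only shifts the angle $\theta$. The integral of the right side with respect to $P_y$ is therefore at most $(n/\ell)\int_{-1}^{T+1}V$. Markov's inequality and Lemma 4 complete the proof. □

It remains to estimate $V$. For this it suffices to vary one coefficient at a time.

**Lemma 6 (area bound)** *Let $F$ be any polynomial map with $\deg f_i\le d_i$. Fix an index $i$, a polynomial $h$ and a number $B\ge1$. For $g\in\mathbb C$ let $J_g$ be the Jacobian of $F+ghe_i$. Then*
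$$\int_{\mathbb C}\ \sum_x\frac{|h(x)|^2\,\|J_g(x)^{-1}e_i\|^2}{\langle x\rangle^2}\,dA(g)\le\pi nD\,(1+2\log B).$$
*Here $dA$ is planar Lebesgue measure, and the sum runs over the regular zeros of $F+ghe_i$ with $\langle x\rangle\le B$.*

**Proof.** These zeros lie on the union $Z$ of the one-dimensional components of $\{f_l=0,\ l\ne i\}$. The curve $Z$ has degree at most $D$.

A regular zero depends holomorphically on $g$, with derivative $-hJ_g^{-1}e_i$. A point with $h(x)\ne0$ is a zero for at most one value of $g$. By the area formula, the integral is at most
$$\int_{Z\cap\{\langle x\rangle\le B\}}\langle x\rangle^{-2}\,d\text{Area}.$$

The area of a complex curve is the sum of the areas of its $n$ coordinate projections, counted with multiplicity. Each projection takes almost every value at most $D$ times. Hence $Z\cap\{|x|\le u\}$ has area at most $\pi nDu^2$. Now insert
$$\langle x\rangle^{-2}=B^{-2}+\int_{\langle x\rangle}^B2u^{-3}\,du$$
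and interchange the integrals. □

## 6. ONE RUN FOR MONIC SYSTEMS

**Proof of Theorem 1.** Put $Y=R^d$ and $K=Q^4$. Take $T=\log(2Y/\varepsilon)$ in case (a) and $T=Q^2$ in case (b). In both cases $1\le T\le Q^2$.

*The starting point.* Let $y_j=(x^0_j)^d$. The $y_j$ are independent and uniform on the annulus $Y/2\le|y_j|\le Y$. Given $y$, the point $x^0$ is uniform among its $D=d^n$ possible values.

The matrix $\langle x^0\rangle^{1-d}J(x^0)$ differs by at most $2d/R$ from a diagonal matrix whose entries have modulus at least $d/2$. Hence $\mu(x^0)\le2$. Moreover,
$$|S(x^0)^{-1}(F(x^0)-y)|\le1/\langle x^0\rangle .$$
Lemma 1, applied with $2$ in place of $K$, gives a solution $\xi^0$ of $F(\xi^0)=y$ with $|\xi^0-x^0|\le4$.

Different choices of $x^0$ are at least $2R/d>8$ apart. Given $y$, the point $\xi^0$ is therefore uniform among $D$ different solutions.

Sard's theorem for the map $(x,s)\mapsto F(x)/s$ shows that (10) holds for almost every $y$. The law of $y$ is invariant under multiplication by $e^{\mathrm i\theta}$. By Lemma 5, the probability that no $(K,T)$-path for $y$ starts at $\xi^0$ is at most
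$$n\ell+\frac n{\ell K^2}\int_{-1}^{T+1}\mathbb E\,V(\tau)\,d\tau .\tag{12}$$

*The mean of $V$.* Put $Y_\tau=e^{-\tau}Y$, and suppose that $|F(x)|\le Y_\tau$. If $|x|\le1+1/d$, then $\langle x\rangle^d\le e$. Otherwise $|x|^d-|x|^{d-1}\le Y_\tau$ gives $|x|^d\le(d+1)Y_\tau$. In both cases
$$\langle x\rangle^d\le2d\max(1,Y_\tau).\tag{13}$$
For $\tau\ge-1$ we may therefore take $B=4R$ in Lemma 6, and then $1+2\log B\le3Q$.

Each component of $e^{\mathrm i\theta-\tau}y$ has density at most $4/(3\pi Y_\tau^2)$. Apply Lemma 6 with $h=1$ to one component at a time, and use (13). This gives
$$\mathbb E\,V(\tau)\le18n^2d^2Q\,\max(1,Y_\tau^{-2}).$$
In case (a) we have $Y_\tau\ge\varepsilon/6$ for $\tau\le T+1$. In case (b), when $Y_\tau<1$, we apply Lemma 6 to the random constant terms instead and obtain $\mathbb E\,V(\tau)\le12n^2d^2Q/\varepsilon^2$.

In both cases $\mathbb E\,V\le Q^3$ on $[-1,T+1]$. With $\ell=1/Q$, the probability (12) is at most $n/Q+2n/Q^2\le\delta$.

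*The runs.* Suppose that the path exists. Since $\Gamma\le Q^{10}$ and $R\ge Q^c$, the conditions (5) hold. In case (a), Lemma 3(i) and (13) give
$$|F(x^{k_*})|\le\varepsilon/2+2d\alpha\le\varepsilon .$$
In case (b) we have $r(T)\le e^{dQ-Q^2}\le\alpha$, so Lemma 3(ii) gives the convergence and the error bound. For given $F$ and $y$, at most one of the $D$ points $\xi^0$ leads to a prescribed zero. This proves the last assertion. □

## 7. NESTED RUNS FOR GENERAL SYSTEMS

A zero of $F_{m-1}$ describes a direction from which $d_m$ Newton paths of $F_m$ come in from infinity. The nested strategy therefore passes a uniform distribution on from one stage to the next, and the condition bounds do not deteriorate with $m$.

**Proof of Theorem 2.** Put
$$\kappa=e^{Q^2},\qquad T=2Q^4,\qquad K=Q^8,\qquad D_m=d_1\cdots d_m .$$
At stage $m$ we apply the lemmas to $F_m$, with $m,d_m$ in place of $n,d$ and with $y=Ye_m$. The ordering of the degrees ensures (4). The leading part of $F_m$ is
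$$L_m(x)=(f_1,\dots,f_m)(x,0,\dots,0),\qquad x\in\mathbb C^m .$$

*Step 1: exceptional coefficients.* Let $\mathcal G$ be the event that, for every $m$, condition (10) holds and
$$|L_m(x)|\ge1/\kappa\qquad\text{for all } |x|=1 .\tag{14}$$
The constant terms of $F_m$ are pure power coefficients. By Sard's theorem, (10) holds almost surely.

Up to a unimodular factor, every $x$ with $|x|=1$ lies within $1/(2d\kappa)$ of a set of at most $m(6d\kappa)^{2m-2}$ points of the unit polydisc, each having a coordinate equal to $1$. The map $L_m$ is $2d$-Lipschitz on this polydisc. If (14) fails, then $|L_m|\le2/\kappa$ at one of these points.

At a fixed such point this has probability at most $(2/(\kappa\varepsilon))^{2m}$, because each equation contains the random coefficient belonging to the coordinate that equals $1$. Hence
$$\mathbb P(\mathcal G^c)\le n^2(12d/\varepsilon)^{2n}\kappa^{-2}\le\delta/2 .$$

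If $F_m(x)=se_m$ and $|x|\ge1$, then $|L_m(x/|x|)|\le(2+|s|)/|x|$. On $\mathcal G$ we conclude that
$$F_m(x)=se_m\quad\Longrightarrow\quad\langle x\rangle\le\kappa(2+|s|).\tag{15}$$

*Step 2: ill-conditioned paths.* By (15), on $\mathcal G$ all solutions entering $V(\tau)$ for $\tau\ge-1$ satisfy $\langle x\rangle\le B:=\kappa(2+3Y)$.

In the chart $z_m=1$ we have $\langle x\rangle^{2d_i}\le\sum_{j=0}^m|z_j^{d_i}|^2$. Apply Lemma 6 with $h=z_j^{d_i}$ to each of the $m(m+1)$ random coefficients of $F_m$, conditioning on the others. This yields
$$\mathbb E\,[V(\tau)\mathbf 1_{\mathcal G}]\le\frac{m^2(m+1)(1+2\log B)}{\varepsilon^2}\le Q^7 .$$
Let $\beta_m$ be the $P_y$-measure of the pairs without a $(K,T)$-path at stage $m$. Lemma 5 with $\ell=Q^{-2}$ gives
$$\mathbb E\,[\beta_m\mathbf 1_{\mathcal G}]\le\frac n{Q^2}+\frac{3n}{Q^3}\le\frac{\delta}{2n}.\tag{16}$$

*Step 3: starting values.* Fix coefficients in $\mathcal G$. Let $\zeta$ be a zero of $F_{m-1}$ with $\mu(\zeta)\le4K$, or the empty vector if $m=1$. Put $w=(\zeta,1)$ and $a=f_m(w,0,\dots,0)$. Then $L_m(w)=ae_m$. By (14), (15) and the bound on the coefficients,
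$$|w|\le2\kappa,\qquad |w|^{d_m}/\kappa\le|a|\le2|w|^{d_m}.$$
Let $\gamma^{d_m}a=Ye^{\mathrm i\theta}$, and put $\hat x=\gamma w$ and $R=|\hat x|$. Then $R\ge(Y/2)^{1/d}\ge e^{Q^3}$.

We first bound $\mu(\hat x)$. Put $u=w/|w|$. To solve $L_m'(u)v=b$ with $|b|\le1$, write $v=(v',0)+\nu u$. Euler's identity gives $L_m'(u)u=d_mL_m(u)$, which is a multiple of $e_m$ of norm at least $1/\kappa$.

The first $m-1$ equations thus involve only $v'$, and their matrix is $\langle\zeta\rangle S(\zeta)^{-1}F_{m-1}'(\zeta)$. Hence $|v'|\le4K$. The last equation then gives $|\nu|\le\kappa(1+8dK)$. Therefore
$$|L_m'(u)^{-1}|\le16d\kappa K .$$
Up to unimodular row factors, $R\,S(\hat x)^{-1}F_m'(\hat x)$ differs from $L_m'(u)$ by at most $2d/R$. It follows that $\mu(\hat x)\le32d\kappa K\le\kappa^2$. Moreover,
$$|S(\hat x)^{-1}(F_m(\hat x)-e^{\mathrm i\theta}y)|\le2/R .$$
Lemma 1, applied with $\kappa^2$ in place of $K$, now gives a point $x(\zeta,\gamma)$ with
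$$F_m(x(\zeta,\gamma))=e^{\mathrm i\theta}y,\qquad |x(\zeta,\gamma)-\hat x|\le4\kappa^2 .\tag{17}$$

For fixed $\theta$, the map $(\zeta,\gamma)\mapsto x(\zeta,\gamma)$ is injective. Indeed, if two images agree, then (17) gives
$$|\gamma-\gamma'|\le8\kappa^2,\qquad |\gamma|\,|\zeta-\zeta'|\le8\kappa^2(1+2\kappa).$$
Since $|\gamma|\ge e^{Q^3}/(2\kappa)$, Lemma 1(b) at $\zeta$ forces $\zeta=\zeta'$. Then $\gamma'/\gamma$ is a $d_m$-th root of unity at distance less than $4/d$ from $1$, so $\gamma=\gamma'$.

*Step 4: the distribution of the zeros.* We define exact zeros $\zeta_m$ recursively, beginning with the empty vector $\zeta_0$. Given $\zeta_{m-1}$, take
$$\gamma=e^{\mathrm i\varphi_m}(Y/|a|)^{1/d_m}$$
in Step 3. If a $(K,T)$-path for $e^{\mathrm i\theta}y$ starts at $x(\zeta_{m-1},\gamma)$, then $r(T)\le e^{-Q^4}\le\alpha$. In that case let $\zeta_m$ be the zero from Lemma 3(ii), which satisfies $\mu(\zeta_m)\le4K$. Otherwise the recursion stops.

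We claim that, for the fixed coefficients, $\zeta_m$ equals any prescribed zero with probability at most $1/D_m$. Assume this for $m-1$, with $D_0=1$.

Given $\zeta_{m-1}$, the angle $\theta$ is uniform. Given $\theta$ as well, $\gamma$ is uniform among its $d_m$ values. By the injectivity in Step 3, the law of $(\theta,x(\zeta_{m-1},\gamma))$, on the event that stage $m$ is reached, is bounded above by $P_y$. By Lemma 3(ii), for each $\theta$ at most one starting point leads to a prescribed zero. This proves the claim.

The same comparison shows that the recursion stops at stage $m$ with probability at most $\beta_m$. Let $\mathcal E$ be the event that $\mathcal G$ holds and $\zeta_n$ is defined. Step 1 and (16) give $\mathbb P(\mathcal E)\ge1-\delta$.

*Step 5: the actual runs.* Assume $\mathcal E$. Suppose inductively that the vector computed before stage $m$ differs from $w=(\zeta_{m-1},1)$ by at most $e^{-Q^4}|w|$. This is true for $m=1$.

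The computed value of $a$ then has relative error at most $4d\kappa e^{-Q^4}$. Hence the actual starting point lies within $e^{-Q^2}R$ of $\hat x$. By (17), it lies within $4e^{-Q^2}\langle\xi(0)\rangle$ of the starting point $\xi(0)=x(\zeta_{m-1},\gamma)$ of the path.

Since $\Gamma\le Q^{18}$, all conditions in (5) follow from this bound and (3). By Lemma 3(ii), the run is unobstructed and converges to $\zeta_m$, with
$$|x^N-\zeta_m|\le e^{-Q^4}\langle\zeta_m\rangle .$$
This completes the induction and the proof. □

## 8. CONCLUSIONS

For normalized monic complex systems with equal degrees, and for randomly perturbed homogeneous systems solved one equation at a time, the damped Newton method with the RMT succeeds with high probability in polynomially many steps. Real stepsizes in $(0,1]$ suffice, and neither back projections nor a stored homotopy are needed. The usual hypothesis of a regular Newton path is replaced by a count of singular points and an area estimate.

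Affine invariance of the test matters in the proof. At the start of a nested run, equations of different degrees differ in scale by exponentially large factors, and the RMT is unaffected by this.

The results have clear limits. The exponents are far too large to serve as practical advice, the tolerance is much smaller than the value $\eta=1$ used in the computations of [4], and the dependence on $1/\varepsilon$ is polynomial rather than logarithmic. The zeros found are in general not real. We have not shown that a single run, from a starting point chosen independently of the coefficients, is efficient for systems that are not monic.
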